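# Bilinear Vector Approximate Message Passing: Exact Solution and a Sharp Rank Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—To handle matrices of general rank, the BiG-VAMP algorithm replaces the noise variance in the Onsager term of low-rank approximate message passing (AMP) by the empirical energy of the data. We ask what the resulting iteration computes. For Gaussian priors, we find all of its fixed points, for every data matrix. Whatever the output channel, none has rank above $NM/(\sqrt N+\sqrt M)^2$. For random $N\times N$ signals of rank $r$ at high signal-to-noise ratio (SNR), there is a sharp transition at $r/N=(5\sqrt5-11)/2\approx0.0902$. Above it no fixed point exists, and the iterates have an error floor that persists as the noise vanishes. A floor also holds at the fixed points for smooth non-Gaussian priors. In contrast, with the noise variance restored, the iteration converges from almost every start on any matrix satisfying an explicit spectral condition, at any rank. Finally, we identify the exact Onsager term at proportional rank, which gives the distance of both algorithms from the posterior mean.

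## I. Introduction

### A. Background and related work

Let $U\in\mathbb R^{N\times r}$ and $V\in\mathbb R^{M\times r}$ be unknown, with $r\le\min(N,M)$. Their product is observed as

$$Y=Z+W,\qquad Z=UV^\top,\tag{1}$$

where $W$ has independent $\mathcal N(0,\tau)$ entries. Low-rank AMP [2], [3] estimates the factors by an iteration whose Onsager term uses the approximation $y_{ij}^2\approx\tau$. Akrout, Housseini, Bellili and Mezghani [1] regard this approximation as an obstacle to general rank. Their Bi-LMMSE module uses instead the average $\langle Y\odot Y\rangle$ of the squared entries. Coupled to scalar denoisers, this module gives Bi-VAMP, and adding an output denoiser gives BiG-VAMP. They also propose a state evolution (SE) for $r$ proportional to $N$ and $M$. We ask which estimator this substitution produces, and up to which rank it works.

The rigorous theory of low-rank AMP does not answer this question. The SE of [4] concerns fixed rank, and the convergence theorem of [5] concerns a rank-one random model. At proportional rank, Maillard *et al.* [6] showed by a perturbative calculation that the derivations of bilinear AMP algorithms neglect non-vanishing terms. That calculation does not determine what the algorithms do. Optimal denoising at proportional rank has instead been approached through the full spectral decomposition of $Y$ [7]–[9], recently also for non-Gaussian noise [10], [11].

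The closest exact results concern variational Bayes, which has no Onsager term. Nakajima *et al.* [12] found its global optimum in closed form, and Datta *et al.* [13] studied its convergence, relating the one-component case to power iteration.

### B. Contributions

We treat the Onsager constant as a free parameter, so that the algorithms of [1], [2] and [12] belong to one family.

1. **Fixed points.** For Gaussian priors we classify all fixed points, for every $Y$ (Theorem 1). Those of Bi-VAMP discard every singular value below $\|Y\|_F(N^{-1/2}+M^{-1/2})$.
2. **Global convergence.** With the constant of [2], the iteration converges geometrically from almost every start, at finite size and any rank, under a deterministic spectral condition (Theorem 2).
3. **A sharp transition.** For $N=M$ at high SNR, Bi-VAMP breaks down at $r/N=(5\sqrt5-11)/2$ (Theorem 3). The obstruction extends to smooth priors (Theorem 4), and the SE of [1] does not detect it.
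4. **The exact Onsager term.** When the signal and noise singular values are separated, the posterior mean has the same form as these fixed points, with a different Onsager term and a contribution from the noise directions (Theorem 5). It follows that low-rank AMP is asymptotically optimal at high SNR for every $r/N<1$.

For Gaussian priors, therefore, the substitution made in [1] creates a rank restriction that its predecessor did not have. We make no claim about priors with atoms, such as binary priors. Our results do not conflict with the simulations of [1], whose only experiment with two atomless priors has $r=3$.

### Notation

The singular value decomposition of $Y$ is $\sum_k s_ka_kb_k^\top$ with $s_1\ge s_2\ge\cdots$, and $s_k=0$ for $k>\min(N,M)$. We put $D=(\sqrt N+\sqrt M)^2$. The symbol $\preceq$ denotes the semidefinite order, and "w.h.p." means with probability tending to one. The Stieltjes transform of a measure $\rho$ is $\int(z-x)^{-1}d\rho(x)$.

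## II. Background on the Bi-LMMSE Module

We use [1, Algorithm 2] in its MMSE form, $\beta=1$. Let $G_U,G_V$ be its $r\times r$ posterior covariances divided by $\tau$. Let $\hat U^+,\hat V^+$ and $\gamma_U,\gamma_V$ be the extrinsic means and precisions returned by the denoisers. With Onsager constant $m\ge0$ and $q=m-\tau$, the module reads

$$\begin{aligned}
G_{U,t+1}^{-1}&=\tau\gamma_UI+\hat V_t^\top\hat V_t-Mq\,G_{V,t},\\
G_{V,t+1}^{-1}&=\tau\gamma_VI+\hat U_t^\top\hat U_t-Nq\,G_{U,t},
\end{aligned}\tag{2}$$

$$\begin{aligned}
\hat U_{t+1}&=\big(Y\hat V_t-Mm\,\hat U_{t-1}G_{V,t}+\tau\gamma_U\hat U^+\big)G_{U,t+1},\\
\hat V_{t+1}&=\big(Y^\top\hat U_t-Nm\,\hat V_{t-1}G_{U,t}+\tau\gamma_V\hat V^+\big)G_{V,t+1}.
\end{aligned}\tag{3}$$

Bi-VAMP takes $m=\|Y\|_F^2/(NM)$. BiG-VAMP runs the same module with $Y$ and $\tau$ replaced by the extrinsic mean and variance of its output denoiser.

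For standard Gaussian priors, the denoisers always return $\gamma_U=\gamma_V=1$ and $\hat U^+=0$, $\hat V^+=0$. Then (2)–(3) is a closed system. It is low-rank AMP for $m=\tau$ and variational Bayes for $m=0$.

A *fixed point* is a stationary solution with $\tau>0$ and $G_U,G_V\succ0$. Damping does not change the fixed points.

We will use one identity repeatedly. For $c\ge0$ and $\Gamma=G_UG_V$,

$$(G_V^{-1}+NcG_U)(G_U^{-1}+McG_V)=\Gamma^{-1}+(N+M)cI+NMc^2\Gamma.\tag{4}$$

The eigenvalues of $\Gamma$ are positive. By the arithmetic–geometric mean inequality, every eigenvalue of (4) is therefore at least $cD$.

## III. Exact Solution for Gaussian Priors

In this section the priors are standard Gaussian and $Y$ is an arbitrary matrix.

### A. Fixed points

For $s>0$, consider the equation

$$s^2\mu=(\mu+Nm)(\mu+Mm).\tag{5}$$

It is the outlier equation of the spiked model with noise variance $m$ [14], and it has a positive root exactly when $s^2\ge mD$. For such a root, define

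$$\eta=s-\frac{\tau}{s}\left(\frac{N+M}{2}+\sqrt{s^2+\frac{(N-M)^2}{4}}+\frac{NMm}{\mu}\right).\tag{6}$$

Let $e_s,f_s>0$ be determined by $e_sf_s=s^2$ and $f_s-e_s=N-M$.

**Theorem 1.** *Up to a common orthogonal change of basis in $\mathbb R^r$, the fixed points are exactly the following. The matrices $G_U,G_V,\hat U^\top\hat U,\hat V^\top\hat V$ are diagonal. Each column pair $(\hat u,\hat v)$, with corresponding diagonal entries $d_U,d_V>0$ of $G_U,G_V$, is of one of two types.*

- *Idle: $\hat u=0$, $\hat v=0$, and $d_U^{-1}+Mqd_V=d_V^{-1}+Nqd_U=\tau$.*
- *Active: for a singular triple $(s,a,b)$ of $Y$ and a positive root $\mu$ of (5) with $\eta>0$,*

$$\hat u=\sqrt{\frac{s\eta}{e_s}}\,a,\quad \hat v=\sqrt{\frac{s\eta}{f_s}}\,b,\quad d_U=\frac{1+Mm/\mu}{e_s},\quad d_V=\frac{1+Nm/\mu}{f_s}.\tag{7}$$

*An active pair contributes $\eta\,ab^\top$ to $\hat U\hat V^\top$.*

*Proof.* Put $A=\hat U^\top\hat U$ and $B=\hat V^\top\hat V$. Using (2), define

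$$\begin{aligned}E&=G_U^{-1}+MmG_V=\tau I+B+M\tau G_V,\\ F&=G_V^{-1}+NmG_U=\tau I+A+N\tau G_U.\end{aligned}\tag{8}$$

Equation (3) becomes

$$Y\hat V=\hat UE,\qquad Y^\top\hat U=\hat VF.\tag{9}$$

Computing $\hat U^\top Y\hat V$ in two ways gives $AE=FB$, that is,

$$A+MAG_V=B+NG_UB.$$

By (2), $AG_V=I-\tau G_V+Nq\Gamma$ and $G_UB=I-\tau G_U+Mq\Gamma$. On substitution the terms in $\Gamma$ cancel, leaving

$$F-E=(N-M)I.\tag{10}$$

In particular $EF=FE$. By (4), $FE$ is a rational function of $\Gamma$, and $EF$ is the same function of $\Gamma^\top$. Since $G_U\Gamma^\top=\Gamma G_U$ and $G_V\Gamma=\Gamma^\top G_V$, both $G_U$ and $G_V$ commute with $EF$.

The map $x\mapsto x(x+N-M)$ is injective for $x>\max(0,M-N)$, a range that contains the spectrum of $E$. Hence $G_U$ and $G_V$ commute with $E$. The first expression for $E$ in (8) now shows that they commute with each other. Thus all the matrices in (8) can be diagonalized simultaneously.

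Fix a column, and let $e,f>0$ be the corresponding entries of $E,F$. By (9), $e\|\hat u\|^2=f\|\hat v\|^2$. If both vectors vanish, (2) gives the idle equations. Otherwise they form a singular pair with $s^2=ef$, and (10) gives $e=e_s$ and $f=f_s$.

Set $\mu=1/(d_Ud_V)$. The first expressions in (8) give the last two formulas in (7), whose product is (5). The second expression for $F$ gives

$$e\|\hat u\|^2=s^2-\tau e-N\tau(1+Mm/\mu)=s\eta,$$

which completes (7). Conversely, substitution shows that both types of column satisfy (8) and (9). ∎

For $m=0$, (6) is the shrinker of [12]. We call a fixed point *principal* if it uses the top $r$ singular triples, each with the larger root $\mu_+(s)$ of (5).

**Corollary 1.**

*(a) For every output channel, a fixed point of BiG-VAMP with Gaussian priors satisfies*
$$\operatorname{rank}(\hat U\hat V^\top)\le\frac{NM}{(\sqrt N+\sqrt M)^2}.$$

*(b) If $qD>\tau^2$, then (2)–(3) has a fixed point if and only if $s_r^2\ge mD$. In that case the principal fixed point exists.*

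*Proof.* (a) Each active column uses its own singular triple, with $s^2\ge mD$. For the matrix fed to the module, $\sum_ks_k^2=NMm$.

(b) By (4) with $c=q$, an idle column requires $\tau^2\ge qD$. So all columns are active, which forces $s_r^2\ge mD$.

Conversely, let $s^2\ge mD$. Since $\mu_+\ge m\sqrt{NM}$ and $|N-M|\le D$,

$$s\eta\ge s^2-\tau D/2-\tau\sqrt{s^2+D^2/4}.$$

The right side is positive because $s^2\ge mD>\tau D+\tau^2$. ∎

Under (1) we have $q\approx r$. The hypothesis of (b) then says roughly that the SNR $r/\tau$ exceeds $\sqrt{r/D}$, which is at most $1/2$.

The threshold $\sqrt{mD}$ is the asymptotic norm of a pure-noise matrix with the same energy as $Y$. Bi-VAMP thus counts the signal as noise when deciding which components to keep. The same effect is known as *shadowing* in parallel analysis [15].

### B. Trajectories

With Gaussian priors, (2)–(3) consists of two interleaved chains that never interact. We follow the chain $X_t=\hat V_t$ for odd $t$ and $X_t=\hat U_t$ for even $t$. Its estimate of $Z$ is $\hat U_{t+1}\hat V_t^\top$, with $t$ odd. We take $X_0=0$ and $X_1\ne0$, since all-zero means remain zero.

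Write $(Y_t,n_t,G_t)=(Y,M,G_{V,t})$ for odd $t$ and $(Y^\top,N,G_{U,t})$ for even $t$. Then

$$X_{t+1}=(Y_tX_t-n_tmX_{t-1}G_t)G_{t+1}.$$

As long as the inverses in (2) exist, induction gives

$$X_t=K_tG_2G_3\cdots G_t,\qquad K_{t+1}=Y_tK_t-n_tmK_{t-1},\tag{11}$$

with $K_0=0$ and $K_1=X_1$. All the nonlinearity lies in an invertible $r\times r$ factor, so the column spaces evolve linearly. The recursion for $K_t$ is the Chebyshev recursion familiar from non-backtracking walks [16].

Explicitly, $K_t=\sum_k\pi_t(s_k)b_kb_k^\top X_1$ for odd $t$. For even $t$ the same formula holds with $a_kb_k^\top$ in place of $b_kb_k^\top$. Here

$$\pi_0=0,\qquad \pi_1=1,\qquad \pi_{t+1}=s\pi_t-n_tm\pi_{t-1}.$$

Two steps give

$$\pi_{t+2}=\big(s^2-(N+M)m\big)\pi_t-NMm^2\pi_{t-2},$$

whose characteristic equation is (5). For $s^2>mD$, with roots $\mu_+>\mu_-$, we obtain

$$\pi_{2j}=s\,\frac{\mu_+^j-\mu_-^j}{\mu_+-\mu_-},\qquad \pi_{2j+1}=\frac{\pi_{2j+2}+Mm\,\pi_{2j}}{s}.\tag{12}$$

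For $s^2\le mD$, both roots have modulus at most $m\max(N,M)$.

### C. Global convergence when $m=\tau$

**Theorem 2.** *Let $m=\tau\le\max(N,M)$. Let $Y$ be any matrix with*
$$s_r>s_{r+1}\qquad\text{and}\qquad s_r^2>2\tau(N+M).$$
*If $[b_1,\dots,b_r]^\top\hat V_1$ is invertible, then along odd $t$ the estimate $\hat U_{t+1}\hat V_t^\top$ converges geometrically to the product $\sum_{k\le r}\eta_ka_kb_k^\top$ of the principal fixed point.*

*Proof.* Here $q=0$, so $G_{t+1}=(\tau I+X_t^\top X_t)^{-1}$ always exists. The hypotheses give

$$\mu_+(s_r)>\tau\max(N,M)\ge\tau^2.\tag{13}$$

The numbers in (7) satisfy $d_V^{-1}=\tau+s\eta/e_s$ and $d_U^{-1}=\tau+s\eta/f_s$. Thus $\eta\le0$ would force $\mu\le\tau^2$. By (13), the principal fixed point exists.

*Reduction to $r\times r$ matrices.* Let $\Theta_t=\operatorname{diag}(\pi_t(s_k))_{k\le r}$, and write

$$K_t=Q_t\,\Theta_t\,[b_1,\dots,b_r]^\top X_1.$$

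By (12), (13) and $s_r>s_{r+1}$, the ratio $\pi_t(s_k)/\pi_t(s_j)$ decays geometrically whenever $j\le r<k$. Hence $Q_t$ converges to $[b_1,\dots,b_r]$ along odd times and to $[a_1,\dots,a_r]$ along even times. Also $J_t=Q_t^\top Q_t\succeq I$ converges to $I$.

By (12), $L_t=\Theta_{t+1}\Theta_t^{-1}$ converges along each parity. Its limiting diagonal entries are $s/(1+Mm/\mu_+)$ for odd $t$ and $s/(1+Nm/\mu_+)$ for even $t$. All these limits are approached geometrically.

By (11), $X_t=Q_tC_t$ with $C_t$ invertible, and

$$C_{t+1}=L_tC_t(\tau I+C_t^\top J_tC_t)^{-1}.$$

For $T_t=(C_tC_t^\top)^{-1}$, this yields

$$T_{t+1}=L_t^{-1}\big(\tau^2T_t+2\tau J_t+J_tT_t^{-1}J_t\big)L_t^{-1},\tag{14}$$

$$X_{t+1}X_t^\top=Q_{t+1}L_t(\tau T_t+J_t)^{-1}Q_t^\top.\tag{15}$$

Let $T_t^*$ be $(\hat V^\top\hat V)^{-1}$ for odd $t$ and $(\hat U^\top\hat U)^{-1}$ for even $t$, evaluated at the principal fixed point. By (7), this sequence solves (14) with $J_t,L_t$ replaced by their limits.

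*Contraction.* We compare $T_t$ with $T_t^*$ in Thompson's metric [17]. Let $k_t\ge1$ be the least number such that

$$k_t^{-1}T_t^*\preceq T_t\preceq k_tT_t^*.$$

The inverses then obey the same bounds. Let $\Phi_t$ be the bracket in (14) evaluated at $T_t^*$. Choose $\epsilon\in(0,1)$ with $2\tau J_t\succeq\epsilon\Phi_t$ for all $t$. The bracket evaluated at $T_t$ lies between

$$\big(\epsilon+(1-\epsilon)k_t^{-1}\big)\Phi_t\qquad\text{and}\qquad\big(\epsilon+(1-\epsilon)k_t\big)\Phi_t.$$

By convexity, the first scalar is at least the reciprocal of the second. Moreover, $L_t^{-1}\Phi_tL_t^{-1}-T_{t+1}^*\to0$ geometrically. Therefore

$$k_{t+1}\le(1+\delta_t)\big(\epsilon+(1-\epsilon)k_t\big),$$

with $\delta_t\to0$ geometrically. It follows that $k_t\to1$ geometrically. Substituting the limits into (15) and using (7) proves the claim. ∎

## IV. Proportional Rank and State Evolution

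From now on $Y$ follows (1), with

$$M=N\to\infty,\qquad r/N\to\kappa\in(0,1),\qquad\tau=\nu N.$$

This is the square case of the scaling in [1], and the SNR is $\kappa/\nu$. Except in Section IV-C, the factors have independent standard Gaussian entries.

### A. The spectrum of the data

The empirical law of the $2N$ numbers $\pm s_k/N$ converges to a measure $\rho$. It is the free convolution of a semicircle law of variance $\nu$ with the law whose $R$-transform is $\kappa g/(1-g^2)$ [8], [18]. Its Stieltjes transform $g(z)$ therefore solves $h(g)=z$, where

$$h(g)=\frac1g+\nu g+\frac{\kappa g}{1-g^2}.$$

Equivalently,

$$\nu g^4-zg^3+(1-\nu-\kappa)g^2+zg-1=0.\tag{16}$$

We have $h'(g)=\nu-\psi(g^2)$, with $\psi(u)=u^{-1}-\kappa(1+u)/(1-u)^2$. Define

$$\nu_c=\max_{u>1}\psi(u),$$

which is positive because $\kappa<1$.

**Lemma 1.** *Let $0<\nu<\nu_c$. Then $\rho=\rho_-+\rho_{\rm b}+\rho_+$, with masses $\kappa/2$, $1-\kappa$ and $\kappa/2$. The three parts have continuous densities that are positive in the interiors of three disjoint compact intervals, in this order. Let $S_-,S_{\rm b},S_+$ be their Stieltjes transforms.*

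*(a) We have*
$$2\operatorname{Re}g(x)=\begin{cases}1+S_{\rm b}(x)+S_-(x),&x\in\operatorname{supp}\rho_+,\\ x/\nu+S_+(x)+S_-(x),&x\in\operatorname{supp}\rho_{\rm b}.\end{cases}$$

*(b) The lower end $\ell(\nu)$ of $\operatorname{supp}\rho_+$ is the local maximum value of $h$ on $(1,\infty)$. W.h.p., $s_k/N$ is within $o(1)$ of $\operatorname{supp}\rho_+$ for all $k\le r$, and of $\operatorname{supp}\rho_{\rm b}$ for all $k>r$.*

*(c) The measure $\rho_{\rm b}$ is supported in $[-2\sqrt\nu,2\sqrt\nu]$ and has density at most $1/(\pi\sqrt\nu)$. As $\nu\to0$, the density of $\rho_+$ stays bounded, and*
$$\ell(\nu)\to\ell_0=\max_{g>1}\Big(\frac1g-\frac{\kappa g}{g^2-1}\Big)>0.$$
*For each $\epsilon>0$, the mass of $[\ell_0,\ell_0+\epsilon]$ stays bounded away from zero.*

*Proof.* The equation $\psi(u)=\nu$ is cubic. It has one root in $(0,1)$ and two in $(1,\infty)$. Hence all six critical points of the degree-four map $h$ are real and simple.

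The roots of (16) thus form four analytic functions on the upper half-plane, continuous up to the real axis. At infinity they behave as

$$g\sim\frac1z,\qquad g_\pm=\pm1-\frac{\kappa}{2z}+\cdots,\qquad g_{\rm b}=\frac z\nu-\frac{1-\kappa}{z}+\cdots.$$

None is real when $z$ is non-real. So $\operatorname{Im}g<0$, and the other three have positive imaginary part. The Nevanlinna representation gives

$$g_\pm=\pm1-S_\pm,\qquad g_{\rm b}=z/\nu-S_{\rm b},\tag{17}$$

for positive measures with the stated masses and continuous densities. The four roots sum to $z/\nu$, so $g=S_-+S_{\rm b}+S_+$.

For real $x$, non-real roots occur in conjugate pairs, and only $g$ can lie in the lower half-plane. Hence at most one of the three densities is positive at $x$, and its branch equals $\overline{g(x)}$. Subtracting the other two roots from $x/\nu$ proves (a).

Each density is positive on a nonempty bounded open set. At a boundary point of this set, its branch meets $g$ at a critical point of $h$. No third branch meets them there, since critical points are simple. As there are only six critical points, each set has exactly two boundary points. The sets are therefore intervals with disjoint closures.

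Since $h$ is odd, $\rho_{\rm b}$ is symmetric and $\rho_-$ is the reflection of $\rho_+$. Expanding $h$ at $1$ shows that the normalized mean of $\rho_+$ is $1+\nu-\kappa/4>0$. This gives the order of the intervals.

(b) By (17), $g(\ell)=g_+(\ell)>1$. In the gap to the left of $\ell$, the function $g$ is real and $h(g(x))=x<\ell$. So $g(\ell)$ is the local maximum point of $h$ on $(1,\infty)$.

Strong asymptotic freeness of real Gaussian and deterministic matrices [19] implies that w.h.p. no $s_k/N$ lies at a fixed positive distance from $\operatorname{supp}\rho$. It remains to count the values above the gap. The $r$ nonzero singular values of $Z/N$ lie within $o(1)$ of $[(1-\sqrt\kappa)^2,(1+\sqrt\kappa)^2]$. By Weyl's inequality, the count for $Z+\theta W$ is therefore $r$ when $\theta$ is small. Now raise $\theta$ to $1$ in finitely many small steps. The gap stays open and moves continuously, so by Weyl's inequality the count never changes.

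(c) The support bound follows from $s_{r+1}\le\|W\|$. On $\operatorname{supp}\rho_{\rm b}$, (17) gives $g_+>1$ and $g_-<-1$. The product of the four roots is $-1/\nu$, so $|g|^2\le1/\nu$ there.

As $\nu\to0$, $\operatorname{supp}\rho_+$ stays in a compact subset of $(0,\infty)$. On that set exactly one root of (16) diverges, and it must be real. The non-real roots therefore stay bounded.

At $\nu=0$, the function $h$ has a single critical point on $(1,\infty)$, and it is a nondegenerate maximum. This gives $\ell(\nu)\to\ell_0$. For $x$ slightly above $\ell_0$, the equation $h(g)=x$ has a non-real pair of roots. The pair persists for small $\nu$, which proves the last claim. ∎

### B. The rank transition

Start Bi-VAMP from a standard Gaussian $\hat V_1$, independent of $(U,V,W)$. For odd $t$, let $P_t$ project onto the column space of $K_t$, which by (11) is that of $\hat V_t$. Put

$$\varepsilon_t=\frac{\mathbb E\|Z-ZP_t\|_F^2}{\mathbb E\|Z\|_F^2}.$$

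Every estimate of the form $\hat U\hat V_t^\top$ has normalized mean-squared error at least $\varepsilon_t$.

**Theorem 3.**

*(a) Let $0<\nu<\min(\nu_c,2\sqrt\kappa)$. W.h.p., Bi-VAMP has a fixed point if $\ell(\nu)>2\sqrt{\kappa+\nu}$, and has none if $\ell(\nu)<2\sqrt{\kappa+\nu}$.*

*(b) Let $\kappa_c=(5\sqrt5-11)/2$. For each $\kappa\ne\kappa_c$ there are $\nu_0,c>0$ such that the following holds for all $0<\nu<\nu_0$.*

- *If $\kappa<\kappa_c$, a fixed point exists w.h.p., and $\limsup_t\limsup_N\varepsilon_t\le4\nu/\kappa$.*
- *If $\kappa>\kappa_c$, w.h.p. no fixed point exists, and $\liminf_N\varepsilon_t\ge c$ for every odd $t$.*

*Proof.* We have $m/N\to\kappa+\nu$, $q/N\to\kappa$ and $D=4N$. By Lemma 1, $s_r/N\to\ell(\nu)$. So (a) follows from Corollary 1(b).

*The constant $\kappa_c$.* For small $\nu$ we must compare $\ell_0$ with $2\sqrt\kappa$. Substitute $y=1/g$. Then $\ell_0>2\sqrt\kappa$ exactly when

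$$p(y)=(y-2\sqrt\kappa)(y^2-1)+\kappa y$$

is negative somewhere in $(0,1)$. This cubic always has a negative root, and its discriminant is

$$4(1-11\kappa-\kappa^2).$$

If $\kappa>\kappa_c$, the negative root is the only real root, so $\ell_0<2\sqrt\kappa$. If $\kappa<\kappa_c$, there are three distinct real roots, with positive sum and negative product. Two are therefore positive. They lie in $(0,1)$, because $2\sqrt\kappa<1$ makes $p$ positive on $[1,\infty)$. So $\ell_0>2\sqrt\kappa$. This proves the statements about fixed points.

*The projector.* Work in the basis $(b_k)$ and condition on $Y$. By (11), $P_t$ projects onto the column space of $\operatorname{diag}(w)H$, where $H$ is an $N\times r$ standard Gaussian matrix and

$$|w_k|=\begin{cases}|\cos t\phi|/\cos\phi,&s_k=2\sqrt{Nm}\,\sin\phi,\\ \sinh t\phi/\sinh\phi,&s_k=2\sqrt{Nm}\,\cosh\phi.\end{cases}\tag{18}$$

In this basis,

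$$\|Y-YP_t\|_F^2=\sum_ks_k^2\big(1-(P_t)_{kk}\big).\tag{19}$$

*Below the threshold.* W.h.p., $|w_k|\ge e^{c_1(t-1)}$ for $k\le r$, with $c_1>0$, while $|w_k|\le t$ for $k>r$.

Fix $\delta>0$. Let $\mathcal S\subset\mathbb R^r$ be spanned by the right singular vectors of the top $r\times r$ block of $H$ with singular values at least $\delta\sqrt N$. By the quarter-circle law, its codimension is $O(\delta N)$. Every unit vector of $\operatorname{diag}(w)H\mathcal S$ has norm $O(te^{-c_1t}/\delta)$ on the coordinates $k>r$. Since $\operatorname{tr}P_t=r$,

$$\sum_{k\le r}\big(1-(P_t)_{kk}\big)=\sum_{k>r}(P_t)_{kk}=N\cdot O\big(\delta+t^2e^{-2c_1t}/\delta^2\big).$$

Also $\sum_{k>r}s_k^2\le\|W\|_F^2$. Let $N\to\infty$, then $t\to\infty$, then $\delta\to0$. The limit superior of (19), divided by $N^3$, is at most $\nu$. The triangle inequality gives the bound $4\nu/\kappa$.

*Above the threshold.* The constants in this step depend only on $\kappa$. For $\delta\le1/2$ and all $a,t>0$, the set $\{\phi\in[0,a]:|\cos t\phi|<\delta\}$ has length at most $3\delta a$.

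Apply this with $a=O(\sqrt\nu)$ for $\rho_{\rm b}$ and with $a=\pi/2$ for $\rho_+$. By (18) and the density bounds in Lemma 1(c), the limiting fraction of indices with $|w_k|<\delta$ is $O(\delta)$, uniformly in $t$ and small $\nu$. Fix $\delta$ so that w.h.p. at least $n=\lceil(1+\kappa)N/2\rceil$ indices have $|w_k|\ge\delta$.

Let $H_k^\top$ be the rows of $H$. The Sherman–Morrison formula gives

$$1-(P_t)_{kk}=\Big(1+w_k^2H_k^\top\Big(\sum_{j\ne k}w_j^2H_jH_j^\top\Big)^{-1}H_k\Big)^{-1}.$$

By Jensen's inequality and the mean of an inverse Wishart matrix,

$$\mathbb E\big[1-(P_t)_{kk}\mid Y\big]\ge\Big(1+\frac{w_k^2}{\delta^2}\,\frac{r}{n-r-2}\Big)^{-1}.\tag{20}$$

Since $\ell_0<2\sqrt\kappa$, Lemma 1(c) places a fixed positive fraction of the $s_k/N$ in a compact subinterval of $(0,2\sqrt\kappa)$. For these indices, (18) bounds $|w_k|$ uniformly in $t$. By (19) and (20), $\mathbb E\|Y-YP_t\|_F^2\ge c_2N^3$ for large $N$. As $\mathbb E\|W\|_F^2=\nu N^3$, the claim follows for small $\nu$. ∎

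### C. Non-Gaussian priors

The obstruction is already present in the covariance equations (2), so it does not require Gaussian priors.

**Theorem 4.** *Let each factor have i.i.d. entries with mean zero, variance one and finite fourth moment. Suppose that both priors have positive $C^2$ densities $p$ with $-(\log p)''\le L$. Fix $\kappa>\kappa_c$ and $K>0$. There is $c>0$, depending only on $\kappa$, such that for all sufficiently small $\nu$, w.h.p. every fixed point of Bi-VAMP with $\|\hat U\|_F^2+\|\hat V\|_F^2\le KNr$ satisfies*

$$\|\hat U\hat V^\top-Z\|_F^2\ge c\,\|Z\|_F^2.$$

*Proof.* A density proportional to $p(u)e^{-\gamma(u-y)^2/2}$ has Fisher information at most $\gamma+L$. By the Cramér–Rao inequality, its variance is at least $1/(\gamma+L)$. The extrinsic precision is the inverse of the average posterior variance, minus $\gamma$. Hence $\gamma_U,\gamma_V\le L$.

Form $\tilde U$ and $\tilde V$ by appending the rows of $\sqrt{\tau L}\,I_r$ to $\hat U$ and $\hat V$. W.h.p. $q>0$, and (2) gives

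$$\tilde U^\top\tilde U\succeq G_V^{-1}+NqG_U,\qquad \tilde V^\top\tilde V\succeq G_U^{-1}+MqG_V.$$

The smallest eigenvalue of a product of two positive definite matrices is monotone in each factor. By (4), all $r$ nonzero singular values of $\tilde U\tilde V^\top$ are therefore at least $\sqrt{qD}$.

The appended blocks of $\tilde U\tilde V^\top$ have squared Frobenius norm at most $\tau LKNr+\tau^2L^2r=O(\nu N^3)$. Mirsky's inequality for singular values gives

$$\|\hat U\hat V^\top-Z\|_F\ge\Big(\sum_{k\le r}\big(\sqrt{qD}-s_k(Z)\big)_+^2\Big)^{1/2}-O\big(\sqrt{\nu N^3}\big).$$

Here $\sqrt{qD}/N\to2\sqrt\kappa$. The limiting singular value law of $Z/N$ does not depend on the distribution of the entries [20]. Letting $\nu\to0$ in Lemma 1(c) shows that it gives positive mass to a compact subinterval of $(0,2\sqrt\kappa)$. The sum is thus at least a constant times $N^3$, which proves the claim. ∎

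### D. Comparison with the state evolution

Return to Gaussian priors. The SE of [1] is meant to track $r^{-1}\operatorname{tr}(\tau G_U)$. Write this quantity as $\nu\chi$. The symmetric fixed points of [1, Algorithm 3] solve

$$\chi=\int\frac{d\mathrm{MP}_\kappa(y)}{\nu-\kappa\chi+(1-\nu\chi)y},\tag{21}$$

where $\mathrm{MP}_\kappa$ is the Marchenko–Pastur law of ratio $\kappa$.

At $\nu=0$, put $x=\kappa\chi$. The Marchenko–Pastur equation turns (21) into

$$\kappa=\frac{x}{1+x}-x^2,$$

on the branch $\kappa>x^2/(1+x)^2$. For $0<x\le1/4$, the branch condition holds and the right side has positive derivative. By the implicit function theorem, (21) has a solution for every $\kappa\le11/80$ and all small $\nu$. Thus, for $\kappa_c<\kappa\le0.1375$, the SE has a fixed point with error $O(\nu)$, while the algorithm has no fixed point.

The two also disagree at small $\kappa$. As $\nu\to0$, the solution above is

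$$\chi=1+2\kappa+O(\kappa^2).$$

At the principal fixed point, Theorem 1 gives $Nd_U=\sigma_{m/N}(s/N)$, where

$$\sigma_v(x)=\frac{2}{x+\sqrt{x^2-4v}}$$

is the Stieltjes transform of the semicircle law of variance $v$. As $\nu\to0$, the limiting law of the numbers $(s_k/N)^2$, $k\le r$, has mean $1$, variance $2\kappa$ and support in $1+O(\sqrt\kappa)$. Averaging $\sigma_\kappa(x)=x^{-1}+\kappa x^{-3}+O(\kappa^2)$ gives the actual value

$$\chi=1+\tfrac74\kappa+O(\kappa^{3/2}).$$

## V. The Exact Onsager Term

For $N=M$, the principal shrinker (6) simplifies to

$$\eta=s-\tau-\tau\,\sigma_{m/N}(s/N).\tag{22}$$

The Onsager constant enters only through a semicircle law. We show that the posterior mean has the same form. The semicircle must be replaced by the actual spectrum $\{\pm s_k\}$ with its $r$ largest points removed.

**Theorem 5.** *Let the factors be Gaussian and $0<\nu<\nu_c$. Define*

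$$\begin{aligned}
\xi_j&=s_j-\tau-\tau\sum_{k>r}\frac{s_j}{s_j^2-s_k^2}-\frac\tau2\sum_{k\le r}\frac1{s_j+s_k},&&j\le r,\\
\xi_k&=\tau\sum_{j\le r}\frac{s_k}{s_j^2-s_k^2},&&k>r.
\end{aligned}\tag{23}$$

*Then $N^{-3}\big\|\mathbb E[Z\mid Y]-\sum_k\xi_ka_kb_k^\top\big\|_F^2\to0$ in probability.*

*Proof.* Put $x_k=s_k/N$ and $\xi^*(x)=x-2\nu\operatorname{Re}g(x)$. This is the rotationally invariant shrinker of [7]–[9]. Lemma 1(a) gives

$$\xi^*(x)=\begin{cases}x-\nu-\nu(S_{\rm b}+S_-)(x),&x\in\operatorname{supp}\rho_+,\\-\nu(S_++S_-)(x),&x\in\operatorname{supp}\rho_{\rm b}.\end{cases}\tag{24}$$

We use (24) to extend $\xi^*$ continuously to neighborhoods of the two intervals. The sums in (23) are the empirical versions of these transforms. By Lemma 1(b), their normalized denominators stay away from zero. Hence $\max_k|\xi_k/N-\xi^*(x_k)|\to0$ in probability.

It remains to show that $\xi^*$ describes the posterior mean itself. We have $\mathbb E[Z\mid Y]=\tau\nabla\Psi(Y)$, where

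$$\Psi(Y)=\log\mathbb E_{Z'}\exp\big(\langle Y,Z'\rangle/\tau-\|Z'\|_F^2/(2\tau)\big)$$

and $Z'$ is drawn from the prior. This function is convex and invariant under left and right orthogonal transformations. As in [21], it follows that

$$\mathbb E[Z\mid Y]=N\sum_k\zeta_ka_kb_k^\top,\qquad \zeta_1\ge\zeta_2\ge\cdots.$$

Indeed, simultaneous sign changes of $a_k$ and $b_k$ give the diagonal form. Monotonicity of the gradient under an exchange of two singular values gives the order. Also $\max_k|\zeta_k|\le\mathbb E[\|Z\|\mid Y]/N$ is bounded in probability.

Let $f$ be an odd polynomial and put $f(Y/N)=\sum_kf(x_k)a_kb_k^\top$. By [22], its divergence with respect to $Y/N$ is

$$\sum_kf'(x_k)+\sum_{j\ne k}\frac{x_jf(x_j)-x_kf(x_k)}{x_j^2-x_k^2}.$$

Gaussian integration by parts therefore gives

$$N^{-2}\,\mathbb E\langle W,f(Y/N)\rangle\to\nu\iint\frac{f(x)-f(y)}{x-y}\,d\rho(x)\,d\rho(y)=2\nu\int f\operatorname{Re}g\,d\rho.$$

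Normalized traces of polynomials in Gaussian matrices have vanishing variance, by the Poincaré inequality. Thus $N^{-2}\langle Z,f(Y/N)\rangle\to\int f\xi^*\,d\rho$ in $L^2$. Conditioning on $Y$ yields

$$\frac1N\sum_kf(x_k)\zeta_k\to\int f\xi^*\,d\rho.$$

Take any interval of positive length inside $\operatorname{supp}\rho\cap(0,\infty)$. By polynomial approximation, the average of $\zeta_k$ over the $x_k$ in this interval converges to the corresponding $\rho$-average of $\xi^*$. Since the $\zeta_k$ are ordered, each lies between the averages over short intervals to its left and right. Continuity of $\xi^*$ then gives $\zeta_k-\xi^*(x_k)\to0$, uniformly away from $0$ and the spectral edges. The remaining indices form an arbitrarily small fraction, and their terms are bounded in probability. ∎

**Corollary 2.** *Under the hypotheses of Theorem 5, suppose that $m/N\to v$, that $\ell(\nu)>2\sqrt v$, and that the principal fixed point exists w.h.p. Then, in probability,*

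$$\frac{\|\hat U\hat V^\top-\mathbb E[Z\mid Y]\|_F^2}{N^3}\to\nu^2\left[2\int(\sigma_v-S_{\rm b}-S_-)^2\,d\rho_++\int(S_++S_-)^2\,d\rho_{\rm b}\right].$$

*Proof.* Compare (22) with (24) for $k\le r$, and compare zero with (24) for $k>r$. ∎

The left side is the excess of the posterior risk over its minimum. The second integral is positive, so no Onsager constant makes the principal fixed point exactly Bayes-optimal.

For $m=\tau$ the loss is nevertheless small. At every $\kappa<1$, Theorem 2 and Corollary 2 both apply once $\nu$ is small, since $\ell(\nu)\to\ell_0>0$. The spectral gap stays open, so the excess is $O(\nu^2)$. Even an estimator that knows $V$ has risk

$$N\,\mathbb E\sum_{k\le r}\frac{\tau s_k(V)^2}{\tau+s_k(V)^2}=\kappa\nu\big(1-O(\nu)+o(1)\big)N^3.$$

The excess risk of low-rank AMP is thus an $O(\nu)$ fraction of the Bayes risk, at every proportional rank.

*Remark.* The estimator (23) equals $Y+\tau\nabla\mathcal L(Y)$, where

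$$\mathcal L=-\frac{\|Y\|_F^2}{2\tau}+\sum_{j\le r}\frac{(s_j-\tau)^2}{2\tau}-\frac12\sum_{j\le r<k}\log(s_j^2-s_k^2)-\frac14\sum_{j,k\le r}\log(s_j+s_k).$$

This has the form of a Laplace approximation of the log-evidence, like the one used by Minka [23]: the value at the posterior mode, followed by log-determinant terms. Theorem 5 shows that no further correction to the posterior mean survives, although the number of unknowns is proportional to the number of observations.

## VI. Conclusion

We solved the Bi-LMMSE module for Gaussian priors. Its Onsager constant acts as a threshold on singular values, and the choice $\langle Y\odot Y\rangle$ makes that threshold grow with the signal. For square matrices, this caps the rank of any fixed point at $N/4$. On random data at high SNR, it causes a breakdown at rank about $0.0902N$. Restoring the noise variance gives an iteration that converges globally and is asymptotically optimal at high SNR for every proportional rank.

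Below the transition, we proved that Bi-VAMP has a fixed point and finds the signal subspace, but not that its full iterates converge. That question, and the corresponding theory for priors with atoms, remain open.
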